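\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Infinite families of graphs on which stable completion of Gaussian rank-two matrices is as hard as learning with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed rank $r\ge 2$ we construct sampling patterns on which generic rank-$r$ matrices are uniquely completable, and on which a Gaussian rank-$r$ matrix is with high probability stably determined, with a polynomial condition number. Under the learning with errors assumption with polynomial modulus, no polynomial time algorithm recovers this matrix from entries given to any fixed inverse polynomial accuracy. With constant probability, even the relative Frobenius error stays above a constant. The same hardness holds for exact entries on a slightly smaller pattern, on which the matrix is with high probability the only rank-$r$ completion of moderate size. No such gap exists in rank one.
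\end{abstract}

\section{Introduction}

Let $X_0$ be a real $m\times n$ matrix of rank $r$. Let $E\subset[m]\times[n]$ be a pattern, which we view as the edge set of a bipartite graph on the rows and columns. To complete $X_0$ is to recover it from the entries $(X_0)_E$. The known guarantees are mostly of two kinds, which we review in Sections~\ref{sec:random} and~\ref{sec:algebraic}.
\begin{itemize}
\item When the graph is random or an expander, and the matrix is suitably incoherent, efficient algorithms recover $X_0$ \cite{CR,KMO,BJ}.
\item When the graph is arbitrary and the matrix is generic, algebraic and combinatorial criteria tell whether $X_0$ is determined \cite{KTT,SC}. In general they do not provide an efficient algorithm.
\end{itemize}

We call $X_0=UV^\intercal$ \emph{Gaussian} if $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ have independent $\mathcal N(0,1)$ entries. Such a matrix is generic, and with high probability it is incoherent and well conditioned. One might therefore hope that it can be completed efficiently on every graph that determines it stably. We show that, under a standard lattice assumption, this fails from rank two on.

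\section{Main contributions}

Cosse and Demanet \cite{CD} proved that the second level of the sum-of-squares hierarchy stably completes a rank-one matrix with nonzero entries whenever the completion is unique. Cosse \cite{Cosse} proposes families of graphs for higher rank. He also asks what distinguishes the patterns that can be completed efficiently from those that can be completed only in principle. To our knowledge, it was not known from any standard assumption that patterns of the second kind exist when the matrix is random. We construct such patterns.

\subsection{Main results}

Our assumption is the hardness of learning with errors \cite{Regev}. The modulus $q=q(d)$ is a power of two.

\begin{condition}[$\mathrm{LWE}(q)$]\label{cond:lwe}
Let $k$ be polynomially bounded in $d$. Let $P\in\Z_q^{k\times d}$ and $x\in\Z_q^d$ be uniform, and let $\xi\in\Z^k$ have independent rounded $\mathcal N(0,d)$ coordinates. Every randomized polynomial time algorithm has advantage $d^{-\omega(1)}$ in distinguishing $(P,Px+\xi \bmod q)$ from a uniform pair.
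\end{condition}

By \cite{Regev,PRS}, a failure of this condition gives a polynomial time quantum algorithm that approximates the length of the shortest vector in every $d$-dimensional lattice within a factor $\tilde O(q\sqrt d)$, for infinitely many $d$.

We write $\|\cdot\|_\infty$ for the largest absolute entry. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$.

\begin{theorem}\label{thm:main}
Fix $r\ge2$. There are an integer $C$, a constant $c>0$ and, for all large $d$, patterns $E_0\subset E\subset[m]\times[n]$ constructible in time polynomial in $d$, with
\[
m,n=\Theta(d^4/\log d),\qquad |E_0|=r(m+n-r),\qquad |E\setminus E_0|\le d^2,
\]
that have the following properties. Let $N=m+n$ and let $X_0$ be Gaussian of rank $r$.
\begin{enumerate}
\item[(a)] A generic rank-$r$ matrix is uniquely completable from $E$.
\item[(b)] W.h.p., every $X$ of rank at most $r$ with $\|(X-X_0)_E\|_\infty\le N^{-C}$ satisfies
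\[
\|X-X_0\|_\infty\le N^{C}\,\|(X-X_0)_E\|_\infty ,
\]
and every $X\ne X_0$ of rank at most $r$ that agrees with $X_0$ on $E_0$ has $\|X\|_\infty>N^2$.
\item[(c)] Let $b=b(d)=o(d)$ be a nonnegative integer computable in polynomial time, and assume $\mathrm{LWE}(q)$ for $q=2^{\,b+C\lceil\log_2d\rceil}$. Consider a randomized polynomial time algorithm that reads the entries in $E_0$ to as many digits as it wishes, and those in $E\setminus E_0$ to $b$ binary places. Its output $\hat X$ satisfies
\[
\PP\big(\|\hat X-X_0\|_\infty\le1\big)\to0,\qquad
\liminf_{d\to\infty}\PP\big(\|\hat X-X_0\|_F>c\|X_0\|_F\big)\ge c .
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) are unconditional. The theorem has two main consequences, and the modulus $q$ is polynomial in both.
\begin{itemize}
\item \emph{Stable completion is hard on $E$.} Take $b=\lceil C'\log_2N\rceil$ for any constant $C'>C$. The entries on $E$, truncated to $b$ places, determine $X_0$ within $N^{C-C'}$. Yet every efficient algorithm has a constant normalized mean squared error. This applies in particular to any convex relaxation that can be solved in polynomial time.
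\item \emph{Exact completion is hard on $E_0$.} The entries of $X_0$ are $O(\log N)$ w.h.p. So $X_0$ is the unique rank-$r$ completion on $E_0$ of least Frobenius norm, and also of least nuclear norm. Yet no efficient algorithm finds it from the exact entries.
\end{itemize}

The restriction $r\ge2$ is sharp. In rank one, on any connected graph, each entry is an alternating product of at most $N$ observed entries and their inverses. The Gaussian factors have absolute values in $[N^{-2},N]$ w.h.p., so this formula is polynomially stable.

Some assumption is also necessary. If $\mathrm P=\mathrm{NP}$, one could search for factors with $O(\log N)$ digits that fit the data, and then apply (b). We claim no hardness when all the entries of $E$ are exact, a case that lattice reduction \cite{LO} may well solve.

The construction works as follows. The pattern $E_0$ contains many small subgraphs with two completions each, so its completions are indexed by a binary vector $s$. The entries in $E\setminus E_0$ reveal a short vector $As$, where the real matrix $A$ is determined by the other entries. For Gaussian $X_0$ the vector $As$ determines $s$. However, the low order digits of $A$ are almost uniform, and we can replace them by samples from Condition~\ref{cond:lwe}. After this change $As$ says little about $s$, and no efficient algorithm notices the change. The main obstacle is the Gaussian law itself, since every vector that depends on $s$ gives statistical evidence about $s$. We control this evidence with subgraphs that attenuate displacements at an exponential rate.

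\subsection{Mathematical preliminaries}

We identify each row and column with its factor vector in $\R^r$, so that entries are inner products. The Gaussian law of all these vectors is denoted by $\mu$. Constants depend only on $r$, and \emph{generic} means outside a proper algebraic subset.

\begin{lemma}\label{lem:tail}
Let $K\ge1$ be a semialgebraic function of a standard Gaussian vector $w$, finite almost everywhere. Then $\EE K^\theta<\infty$ for some $\theta>0$.
\end{lemma}

\begin{proof}
The graph of $K$ lies in a hypersurface $\sum_{j\le J}p_j(w)K^j=0$ with $J\ge1$ and $p_J\neq0$. Hence $K\le1+\sum_j|p_j/p_J|$. The Carbery--Wright inequality \cite{CW} states that $\PP(|p|\le\tau)=O(\tau^{1/\deg p})$ for a fixed nonconstant polynomial $p$. So $1/|p_J|$ has a finite moment of some positive order, and the Cauchy--Schwarz inequality concludes.
\end{proof}

We use the following standard facts on the Cauchy law $\mathrm{Cau}(a,h)$ with location $a$ and scale $h$. Its density is at most $1/h$, and its log-density is $(1/h)$-Lipschitz. The mean of the logarithm of its absolute value is $\log\sqrt{a^2+h^2}$. A combination with coefficients $\lambda_j$ of independent $\mathrm{Cau}(a_j,h_j)$ variables has law $\mathrm{Cau}(\sum\lambda_ja_j,\sum|\lambda_j|h_j)$. Finally, if $p$ has a uniformly random direction and $y^\perp$ is the component of $y$ orthogonal to $x$, then
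\begin{equation}\label{eq:cauchy}
\frac{\ip yp}{\ip xp}\sim\mathrm{Cau}\Big(\frac{\ip xy}{|x|^2},\frac{|y^\perp|}{|x|}\Big).
\end{equation}

\subsection{Cells}

\begin{definition}
The \emph{base} is a fully observed $r\times r$ block, with rows $a_1,\dots,a_r$. A \emph{pinned} column is adjacent to all base rows, and a pinned row to all base columns. A \emph{sliding} column is adjacent to $a_1,\dots,a_{r-1}$. To \emph{couple} $j\le r+1$ sliding columns is to add a row, called a \emph{coupler}, adjacent to them and to $r+1-j$ new pinned columns.
\end{definition}

We condition on the base and use orthonormal coordinates whose last vector $e$ is orthogonal to $a_1,\dots,a_{r-1}$. The other vectors remain independent standard Gaussians. Write $v=(\alpha(v),t(v))\in\R^{r-1}\times\R$. The entries shared with the base are equivalent to the pinned vectors and to the parts $\alpha(v)$ of the sliding columns.

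Let $u$ be a coupler with neighbours $v_0,\dots,v_r$. Let $\lambda_0,\dots,\lambda_r$ be the signed maximal minors of the matrix with columns $(\alpha(v_j),\ip u{v_j})$. The square matrix with columns $(v_j,\ip u{v_j})$ is singular, so
\begin{equation}\label{eq:coupler}
\sum_j\lambda_j\,t(v_j)=0 .
\end{equation}
The coefficients $\lambda_j$ are determined by observed entries. Generically $t(u)\ne0$, and then $\lambda$ is, up to scale, the linear dependency among $v_0,\dots,v_r$.

\begin{definition}
A \emph{cell} is one of the following subgraphs. All its vertices are new, except for its inputs and the base.
\begin{itemize}
\item A \emph{switch} has no input. It has a sliding column $x$, which is its output, and a column $y$ adjacent to $r-1$ pinned rows. It also has two rows $u_1,u_2$, each adjacent to $x$, to $y$ and to $r-1$ pinned columns of its own.
\item A \emph{link} couples one sliding input with a sliding output. An \emph{adder} couples two sliding inputs with a sliding output.
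\item A \emph{lever} has sliding columns $x,y_1,\dots,y_r,x'$. Each pair $x,y_j$ is coupled, and $y_1,\dots,y_r,x'$ are coupled together. It is an \emph{amplifier} when $x$ is the input and $x'$ the output. It is an \emph{attenuator} when $x'$ is the input and $x$ the output.
\item The \emph{socket} has $r$ sliding inputs. Its output is a row $a_*$ adjacent to them. A \emph{load} has input $a_*$ and consists of one sliding column adjacent to $a_*$.
\end{itemize}
\end{definition}

Each cell has exactly $r$ new edges per new vertex. Let $z$ be the list of its input vectors and $w$ the list of its new vectors. Its \emph{data} $D=\Phi(z,w)$ consist of its pinned vectors, the parts $\alpha$ of its new sliding columns, and its entries that do not involve the base. The map $\Phi$ is polynomial, and $D$ has the same dimension as $w$.

\begin{proposition}\label{prop:cells}
In every cell other than a switch, generic $(z,D)$ determine $w$ by a rational formula $w=\Psi(z,D)$. In a switch, the data of a generic $w$ have exactly two solutions. They are exchanged by a real birational involution, the \emph{flip}, which moves $x$ to $x+\delta e$ with $\delta\ne0$.
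\end{proposition}

\begin{proof}
In a link, an adder or an amplifier, the relations \eqref{eq:coupler} give the new coordinates $t$ one after another.

In a lever, let $p_j$ be normal to the pinned columns of the coupler of $x$ and $y_j$, and write $x'=\sum\lambda_jy_j$. By \eqref{eq:coupler}, moving $x$ by $\delta e$ with the data fixed moves $x'$ by $g\delta e$, where
\begin{equation}\label{eq:lever}
g=\sum_{j=1}^r\lambda_j\frac{\ip{y_j}{p_j}}{\ip x{p_j}} .
\end{equation}
By \eqref{eq:cauchy}, $g\ne0$ generically. So the relations of an attenuator also determine its new coordinates $t$. Each coupler, and the row $a_*$, is then determined by $r$ of its neighbours. A load is determined because $t(a_*)\ne0$.

In a switch, let $e'$ be normal to the pinned rows and let $p_i$ be normal to the pinned neighbours of $u_i$. Every solution, real or complex, has the form $x+\delta e$, $y+\zeta e'$, $u_i+\sigma_ip_i$, where for $i=1,2$
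\[
\sigma_i\ip{p_i}x+\delta\ip{u_i}e+\sigma_i\delta\ip{p_i}e=0,\qquad
\sigma_i\ip{p_i}y+\zeta\ip{u_i}{e'}+\sigma_i\zeta\ip{p_i}{e'}=0 .
\]
Generically all these inner products are nonzero, so if one of the four unknowns vanishes, they all do. Otherwise the equations read
\[
-\frac1{\sigma_i}=\frac{\ip{p_i}x/\delta+\ip{p_i}e}{\ip{u_i}e}=\frac{\ip{p_i}y/\zeta+\ip{p_i}{e'}}{\ip{u_i}{e'}} .
\]
This is a $2\times2$ linear system for $(1/\delta,1/\zeta)$. Its right side does not involve $x,y$, and it is generically nonzero because $e,e'$ are independent. Its matrix ranges over all $2\times2$ matrices as $x,y$ vary, because $p_1,p_2$ are independent. So generically it has one solution, with both coordinates nonzero. The resulting $1/\sigma_i$ is not identically zero, as one sees by taking $\ip{p_i}x=0$.

There is thus exactly one other solution, and it is rational in $w$. Hence $\Phi$ is a two-sheeted covering over a Zariski open set, and the flip exchanges the sheets.
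\end{proof}

In a cell other than a switch, the density of $D$ given $z$ is
\[
f(D\mid z)=\varphi(\Psi(z,D))\,|\det\partial_D\Psi(z,D)|,
\]
where $\varphi$ is the standard Gaussian density. We call it the \emph{likelihood} of the cell. The \emph{state} of a switch is $1$ if $t(x)$ is the larger of its two possible values, and $0$ otherwise. The likelihood of a switch is the joint density of its data and its state.

The \emph{witness} of a switch is the unobserved entry between $x$ and its first pinned row. Rescaling that row does not affect $\delta$. So with positive probability the flip changes the witness by more than $4$.

If one input of a link, adder or lever moves by $\delta e$ with the data fixed, the output moves by $g\delta e$. We call $g$ the \emph{gain}. It is a function of the data, and it is also a function of the columns of the cell alone. The gain of a directed path of cells is the product of the gains along it. For a link from $x$ to $y$ with pinned columns $c_1,\dots,c_{r-1}$, the gain is
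\[
\gamma=\frac{\det(y,c_1,\dots,c_{r-1})}{\det(x,c_1,\dots,c_{r-1})}.
\]
We call $c_1$ the \emph{dial} of the link. By \eqref{eq:cauchy}, given all the other vectors, $\gamma$ is Cauchy with a scale $h$ that is semialgebraic and generically positive.

\begin{definition}
The \emph{condition number} $K$ of a cell is one plus the infimum of the numbers $T\ge1$ with the following properties.
\begin{enumerate}
\item[(K1)] The norms of its vectors and the absolute values of its gains lie in $[1/T,T]$. The square matrix of the relations \eqref{eq:coupler} in the new coordinates $t$ of a link, adder or lever has an inverse of norm at most $T$.
\item[(K2)] In a cell other than a switch, the following hold on the ball of radius $1/T$ around $(z,D)$. The map $\Psi$ is regular and gives the only solution, $f>0$, $|\nabla\Psi|\le T$ and $|\nabla_z\log f|\le T$. In a link, also $h\ge1/T$ at that solution.
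\item[(K3)] In a switch, $|\delta|\in[1/T,T]$. If the data are changed by $\eta\le1/T$, every solution lies within $T\eta$ of one of the two original solutions.
\end{enumerate}
\end{definition}

Since $\nabla_z\log f$ is rational, $K$ is a semialgebraic function of $(z,w)$. It is generically finite by Proposition~\ref{prop:cells}. So Lemma~\ref{lem:tail} applies to it.

\begin{proposition}\label{prop:gains}
Define the normalized gain by $\hat g=|g|\,|\mathrm{input}|/|\mathrm{output}|$. Along a directed path the normalized gains are independent. Their laws depend only on the type of cell, and $\EE\hat g^{\pm\theta}<\infty$ for some $\theta>0$. There is $\beta>0$ such that $\EE\log\hat g=\beta$ for an amplifier and $\EE\log\hat g=-\beta$ for an attenuator.
\end{proposition}

\begin{proof}
As a function of the columns, $g$ is invariant under $O(r)$ and homogeneous of degree $-1$ in the input. Given the earlier cells on the path, the other columns of the cell are independent standard Gaussians. So the conditional law of $\hat g$ is fixed, which proves independence. The moment bound follows from $K^{-3}\le\hat g\le K^3$.

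In a lever, condition on $x,x',y_1,\dots,y_r$. By \eqref{eq:cauchy} and \eqref{eq:lever}, $g$ is Cauchy with location $\ip x{x'}/|x|^2$ and scale
\[
\sum_j|\lambda_j|\frac{|y_j^\perp|}{|x|}\ \ge\ \frac{|x'^\perp|}{|x|}.
\]
This triangle inequality is strict with positive probability. Hence $\EE\log|g|>\EE\log(|x'|/|x|)$. The normalized gain of an attenuator is the reciprocal of that of an amplifier.
\end{proof}

The next proposition says that a long chain of attenuators makes a displacement tiny while giving only bounded evidence about it.

\begin{proposition}\label{prop:atten}
Attach an infinite chain of attenuators to a sliding column $x$. Move $x$ either by flipping the switch of which it is the output, or by the reflection $t(x)\mapsto-t(x)$, and keep all the data fixed. Let $\delta_L$ be the displacement of the $L$-th output. Let $\rho_L$ be the ratio of the new likelihood of the first $L$ attenuators to the old one. Almost surely, $|\delta_L|\le e^{-\beta L/2}$ for all large $L$, and $\inf_L\rho_L>0$.
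\end{proposition}

\begin{proof}
Let $K_L$ be the condition number of the $L$-th attenuator. Lemma~\ref{lem:tail} and the Borel--Cantelli lemma give $\log K_L=o(L)$. By Proposition~\ref{prop:gains} and the law of large numbers, $L^{-1}\log|\delta_L|\to-\beta$. By (K2), $|\log(\rho_L/\rho_{L-1})|\le K_L|\delta_{L-1}|$ for large $L$, and these bounds are summable.

It remains to see that each $\rho_L$ is finite and positive. The vectors of the switch (or $x$ alone), together with the data of the first $L$ attenuators, are birational coordinates. In these coordinates the move is a birational involution. It therefore sends a generic point to a generic point, where every likelihood is finite and positive.
\end{proof}

\subsection{The graphs}\label{sec:graphs}

Let $\ell=d^2$. We will choose $k=\Theta(\ell/\log\ell)$ and $L_1,L_2=\Theta(\log\ell)$ below.

\begin{definition}
The pattern $E_0$ consists of the base and of the following parts.
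\begin{enumerate}
\item There are $\ell$ switches. Each is followed by a chain of $L_1$ attenuators, and the chains end at $x_1,\dots,x_\ell$.
\item For each $j\in[k+r]$, one link is attached to each $x_i$. The outputs of these $\ell$ links are combined by a balanced binary tree of adders. The output of the tree is the $j$-th \emph{root}. It is followed by a chain of $L_2$ amplifiers, which ends at the $j$-th \emph{terminal}.
\item The last $r$ terminals are the inputs of the socket, which carries $k\ell$ loads. There are also $k\ell$ further pinned rows, called \emph{padding rows}.
\end{enumerate}
The pattern $E$ adds the $k$ \emph{check entries} between $a_r$ and the first $k$ terminals.
\end{definition}

Then $m,n=\Theta(k\ell)$ and $|E_0|=r^2+r(m+n-2r)$, as the theorem requires. Also $\ell\le N\le\ell^2$ for large $d$.

Let $s\in\{0,1\}^\ell$ be the vector of states. Let $\Delta_i$ be the displacement of $x_i$ when $s_i$ passes from $0$ to $1$. Let $\gamma_{ji}$ and $h_{ji}$ be the gain and the scale of the link $(j,i)$. Let $g_{ji}$ be the gain from its output to the $j$-th root. By linearity,
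\begin{equation}\label{eq:root}
t(\mathrm{root}_j)=t_j^0+(As)_j,\qquad A_{ji}=\Delta_i\gamma_{ji}g_{ji},
\end{equation}
where $t^0_j$ and $A_{ji}$ are functions of the data of the cells leading to that root. Given all vectors except the dials, the $A_{ji}$ are independent Cauchy variables with scales $H_{ji}=|\Delta_ig_{ji}|h_{ji}$.

We now fix the constants, in order. There are fewer than $\ell^3$ cells, and fewer than $\ell^3$ paths inside the trees and chains. The polynomial bounds below follow from Lemma~\ref{lem:tail}, Proposition~\ref{prop:gains}, Markov's inequality and a union bound.

\begin{enumerate}
\item[(R1)] Choose $C_1$ so that each cell has $K>\ell^{C_1}$ with probability at most $\ell^{-4}$, and so that the following hold w.h.p. Every cell has $K\le\ell^{C_1}$. Every path inside a tree has absolute gain in $[\ell^{-C_1},\ell^{C_1}]$. The two base factors and their inverses have norm at most $\ell$.

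\item[(R2)] Choose $L_1$ with $e^{-\beta L_1/2}\le\ell^{-3C_1-5}$. Then choose an integer $C_2$ so that w.h.p.\ all paths inside attenuator chains have absolute gain at most $\ell^{C_2}$, and $\ell^{2C_1-C_2}\le|\Delta_i|\le\ell^{C_2-2C_1}$ for all $i$. With (R1), this gives $|A_{ji}|\le\ell^{C_2}$ and $H_{ji}\ge\ell^{-C_2}$.

\item[(R3)] Call switch $i$ \emph{hidden} if $|\Delta_i|\le\ell^{-3C_1-5}$ and its flip changes its witness by more than $4$. This depends only on the data. Call it \emph{good} if it is hidden and its flip multiplies the likelihood of the switch and its chain by at least $\rho$. By Proposition~\ref{prop:atten}, there are constants $\rho,p_0>0$ such that each switch is good with probability at least $p_0$. These events are independent, so w.h.p.\ at least $p_0\ell/2$ switches are good. Fix a rational $\kappa>0$ with $2(1+\rho)^{-p_0\ell/2}\le2^{-3\kappa\ell}$ for large $\ell$, and put
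\[
k=\Big\lfloor\frac{\kappa\ell}{(4C_2+10)\lceil\log_2\ell\rceil}\Big\rfloor,\qquad
\varepsilon_1=\ell^{-(2r+1)C_2-r-1}.
\]

\item[(R4)] Choose $C_3$ with $\ell^{(C_3-C_2)k}\ge4^\ell$. Choose $L_2$ so that $e^{-\beta L_2/2}\le\varepsilon_1/\ell$ and so that w.h.p.\ every amplifier chain has absolute gain at least $\ell^{C_3+6}$. This is possible because an amplifier has $\EE\hat g^{-\theta}<1$ for small $\theta>0$. W.h.p.\ all paths inside these chains also have absolute gain at most $\ell^{O(1)}$.
\end{enumerate}

The \emph{regular event} is the intersection of the events in (R1)--(R4). On this event, (K2) gives the following two properties when the data are kept fixed.

\begin{enumerate}
\item[(P1)] Flipping any set of hidden switches moves each input of each link and adder by at most $\ell^{-C_1-4}$. It therefore changes the log-likelihoods of these $O(\ell^2)$ cells by $o(1)$ in total. It also preserves the bounds $H_{ji}\ge\ell^{-C_2}$.
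\item[(P2)] There is $\varepsilon_2=\ell^{-C_4}<\varepsilon_1$, with $C_4$ an integer, such that the following holds. Moving the roots along $e$ by at most $\eta\le\varepsilon_2$ changes each later vector and each check entry by at most $\eta/(\ell\varepsilon_2)$. It changes the log-likelihoods of the later cells by at most the same amount in total.
\end{enumerate}

\subsection{Unique and stable completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The base block of a generic matrix is invertible. So every completion of rank at most $r$ has a factorization with the same base rows, and hence with the same data. Its switches are obtained by flipping some set $S$. The check entries fix the first $k$ terminals, and therefore the first $k$ roots.

If $S\ne\emptyset$, the displacement of the first root is a rational function of the factors. Given all vectors except the dials, it is a nondegenerate Cauchy variable, so it is not the zero function. Hence generically $S=\emptyset$, and Proposition~\ref{prop:cells} determines all the remaining vectors.
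\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition on all vectors except the dials, and suppose that all $H_{ji}\ge\ell^{-C_2}$. Flipping a nonempty set $S$ moves the first $k$ roots by independent Cauchy variables of scale at least $\ell^{-C_2}$. The probability that some nonempty $S$ moves all of them by less than $\ell^{-C_3}$ is at most
\[
2^\ell\,\ell^{-(C_3-C_2)k}\le2^{-\ell}.
\]
So w.h.p.\ the regular event holds and, by (R4), every nonempty $S$ moves one of the first $k$ terminals by at least $\ell^6$. Assume this from now on. Note that $|t(a_r)|\ge1/\ell$ by (R1).

Let $X$ have rank at most $r$, with $\|(X-X_0)_{E_0}\|_\infty\le\eta\le N^{-C}$ for a large $C$. Write $O^*(\eta)$ for a quantity bounded by $\ell^{O(1)}\eta$, with an exponent independent of $C$. The base block of $X$ is invertible, so $X$ has a factorization with base rows $a_1,\dots,a_r$. Its base columns, and the data of its cells, differ from those of $X_0$ by $O^*(\eta)$. By (K3), its switches are within $O^*(\eta)$ of those obtained from $X_0$ by flipping some set $S$.

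Let $\tau$ list the new coordinates $t$ of the sliding columns of all links, adders and levers. For the data of $X_0$ with $S$ flipped, the relations \eqref{eq:coupler} form a square system $\Lambda\tau_S=y_S$, with $\|\Lambda\|,|y_S|\le\ell^{O(1)}$. The matrix $\Lambda$ is block triangular, with one block for each cell.

The inverse of each diagonal block is bounded by (K1). A residual in one cell reaches a later cell along a unique path, whose gain is at most $\ell^{O(1)}$. Hence $\|\Lambda^{-1}\|\le\ell^{O(1)}$. The vector $\tau$ of $X$ satisfies the same system with all coefficients perturbed by $O^*(\eta)$. Therefore $\tau=\tau_S+O^*(\eta)$.

If $S\ne\emptyset$, some check entry of $X$ differs from that of $X_0$ by at least $\ell^5/2$. Then $X$ is not close to $X_0$ on $E$. Moreover $\|X\|_\infty>N^2$, since $\|X_0\|_\infty=O(\log N)$ w.h.p.

If $S=\emptyset$, apply (K2) to the links, adders and levers, then to the socket, and then to the loads. Every vector of $X$ is within $O^*(\eta)$ of the corresponding vector of $X_0$. This proves both claims.
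\end{proof}

\subsection{Planting learning with errors}

Take the constant $C$ large enough that $q\ge2^b/\varepsilon_2$. Put
\[
M=\ell^{C_2+3},\qquad J_{ji}=\lfloor qMA_{ji}\rfloor\quad(j\le k).
\]
Let $\mathcal H$ be the event that $H_{ji}\ge\ell^{-C_2}$ for all $j\le k$ and all $i$. For $Z\in\Z_q^{k\times\ell}$, let $\mu_Z$ be $\mu$ conditioned on $\mathcal H$ and on $J\equiv Z\pmod q$.

In the \emph{lossy model} we draw uniform $P\in\Z_q^{k\times d}$ and $Q\in\Z_q^{d\times\ell}$, and a matrix $\Xi$ of independent rounded $\mathcal N(0,d)$ variables. We then draw the factors from $\mu_Z$ with $Z=PQ+\Xi$. By a hybrid argument over the columns, Condition~\ref{cond:lwe} implies that this $Z$ is computationally indistinguishable from a uniform matrix.

\begin{proposition}\label{prop:plant}
Given $Z$, one can sample in polynomial time from a law within $o(1)$ of $\mu_Z$ in total variation, uniformly in $Z$. If $Z$ is uniform, the sample is within $o(1)$ of $\mu$. In the lossy model the regular event holds w.h.p.
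\end{proposition}

\begin{proof}
Sample from $\mu$. For each $j\le k$ and each $i$, translate $A_{ji}$ by a multiple of $1/(qM)$ so that $\lfloor MA_{ji}\rfloor$ is unchanged and $J_{ji}\equiv Z_{ji}$. Then redraw the dial conditionally on this new value. Since $A_{ji}$ is a ratio of two linear forms in the dial, this amounts to rotating a planar projection of the dial onto a prescribed line, with a random sign.

The event $\mathcal H$ does not involve the dials, and it has probability $1-o(1)$. On $\mathcal H$, the log-density of $A_{ji}$ varies by at most $\ell^{-3}$ over an interval of length $1/M$. So the new dial has density $q\,e^{\pm\ell^{-3}}\mathbf 1\{J_{ji}\equiv Z_{ji}\}$ with respect to the Gaussian law. On $\mathcal H$ the whole sample therefore has density
\[
q^{k\ell}\,e^{\pm1/\ell}\,\mathbf 1\{J\equiv Z\}
\]
with respect to $\mu$. This proves the first two claims.

The regular event involves the dials only through the condition numbers of the links. W.h.p.\ every row of $P$ has an odd entry, and given such a $P$ each single $Z_{ji}$ is uniform. On $\mathcal H$, the vectors of any one link then have density at most $2$ with respect to the Gaussian law. So the union bound in (R1) still applies.
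\end{proof}

We described the sampler in real arithmetic, but polynomially many digits suffice. W.h.p.\ no denominator is exponentially small and no $qMA_{ji}$ is exponentially close to an integer. On $\mathcal H$ the density of the sample is at most $2^{\mathrm{poly}(d)}$. So for a large enough polynomial working precision, w.h.p.\ all the digits read by a given polynomial time algorithm are computed correctly.

We now show that the entries do not determine $s$ in the lossy model. The \emph{core} consists of the base, the switches, the attenuators, and the first $k$ trees with their links and amplifiers. The vectors outside the core are still independent standard Gaussians.

We reveal information in steps, and follow the posterior probability of the true $s$. Two consequences of Bayes' rule will be used.
\begin{enumerate}
\item[(B1)] Reveal a function of $s$ that takes at most $T$ values. Except with probability $1/\ell$, the posterior of the true $s$ grows by a factor of at most $\ell T$. Indeed, the values of probability below $1/(\ell T)$ have total mass at most $1/\ell$.
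\item[(B2)] Reveal data whose likelihood under every remaining candidate is at least half of their likelihood under the true $s$. The posterior of the true $s$ at most doubles.
\end{enumerate}

\begin{proposition}\label{prop:entropy}
In the lossy model there is a function $\mathcal F$ of $(P,Q,\Xi)$ and of the core with the following properties. It determines the base, the data of the core, the check entries to $b$ binary places, and the states of all switches that are not hidden. The conditional law $\pi$ of $s$ given $\mathcal F$ satisfies $\pi(s)\le2^{-\kappa\ell}$ w.h.p.
\end{proposition}

\begin{proof}
First reveal $P,Q,\Xi$, the base, the data of the core cells other than amplifiers, and the states of the switches that are not hidden. The matrix $J$ is now known. So the posterior of a candidate $s'$ is proportional to the product of the likelihoods of these cells under $s'$, times the indicator of $\mathcal H$ under $s'$.

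By (R3) and (P1), on the regular event, flipping a set $S$ of good switches preserves $\mathcal H$ and multiplies this product by at least $\rho^{|S|}/2$. Summing over $S$, the true $s$ has posterior at most $2(1+\rho)^{-p_0\ell/2}\le2^{-3\kappa\ell}$.

Next reveal the integer vector $(J-\Xi)s$. W.h.p.\ $\|\Xi\|_\infty\le d$ and $|A_{ji}|\le\ell^{C_2}$, so its coordinates are at most $2q\ell^{2C_2+4}$ in absolute value. Modulo $q$ it equals $P(Qs)$, which takes at most $q^d$ values. Since $d\log_2q=o(\ell)$, the number of possible vectors is at most
\[
q^d\,\ell^{(2C_2+5)k}\le2^{\kappa\ell}.
\]
Any two candidates $s',s''$ that remain satisfy
\[
|(A(s'-s''))_j|\le\frac{\ell(d+1)}{qM}\le2^{-b}\varepsilon_2\qquad(j\le k).
\]

Now reveal the data of the first $k$ amplifier chains. By (P2), rule (B2) applies. Finally reveal the truncated check entries. By (P2) again, each of them has at most two possible values. W.h.p.\ the posterior of the true $s$ is then at most
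\[
2^{-3\kappa\ell}\cdot\ell2^{\kappa\ell}\cdot2\cdot\ell2^k\le2^{-\kappa\ell}.\qedhere
\]
\end{proof}

\subsection{Hardness of completion}

The next two propositions hold in the lossy model for every estimator $\hat X$ with the input described in Theorem~\ref{thm:main}(c), whatever its running time.

Let $D'$ be the data of the last $r$ trees and their links. Let $R\in\R^r$ list the coordinates $t$ of their roots. By \eqref{eq:root}, $R=R^0+A's$, where $R^0$ and $A'\in\R^{r\times\ell}$ are functions of $(\mathcal F,D')$. The \emph{tail} consists of the last $r$ amplifier chains, the socket and the loads. Let $W$ be its data.

Partition $\R^r$ by two nested grids of cubes, of sides $\varepsilon_1$ and $\varepsilon_2$. Give the grids a common independent uniform shift, which is known throughout. Let $B_1\supset B_2$ be the coarse and fine cubes that contain $R$.

\begin{proposition}\label{prop:entry}
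In the lossy model, $\PP(\|\hat X-X_0\|_\infty\le2)\to0$.
\end{proposition}

\begin{proof}
Start from $\mathcal F$ and reveal $D'$. Rule (B2) applies by (P1). Then reveal $B_2$, which w.h.p.\ has $\ell^{O(1)}$ possible values. Then reveal $W$. Rule (B2) applies by (P2). The padding rows and the coins of the estimator are independent of $s$, and we reveal them too.

The true $s$ still has posterior $o(1)$ w.h.p., and $\hat X$ is now determined. Two candidates differ at a hidden switch, so their matrices differ by more than $4$ at its witness. At most one of them is within $2$ of $\hat X$.
\end{proof}

\begin{proposition}\label{prop:frob}
There is $c>0$ such that, in the lossy model,
\[
\PP\big(\|\hat X-X_0\|_F\le2c\|X_0\|_F\big)\le1-c+o(1).
\]
\end{proposition}

\begin{proof}
Let $\mathcal G$ consist of $\mathcal F$, $D'$, the shift, the padding rows and the coins of the estimator. Let $Y\in\R^{k\ell}$ list the coordinates $t$ of the loads.

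W.h.p.\ $\|X_0\|_F=O(k\ell)$ and $|Y|\ge\sqrt{k\ell}/2$, and the matrix of padding rows has least singular value at least $\sqrt{k\ell}/2$. Least squares on the block of padding rows and loads turns $\hat X$ into an estimate $\hat Y(\mathcal G,W)$. For small $c$, up to an event of probability $o(1)$, the event in the statement implies $|\hat Y-Y|\le|Y|/2$. We bound the probability of the latter event in three steps.

\medskip\noindent
\emph{Step 1: given $\mathcal G$ and $B_1$, the cube $B_2$ is almost uniform.} Precisely, replacing $B_2$ by a uniform fine subcube of $B_1$ changes the law of $(\mathcal G,B_2)$ by $o(1)$ in total variation.

Given $\mathcal F$, draw $s^\circ$ from $\pi$ independently of $s$. By (P1), generating $D'$ from $s^\circ$ instead of $s$ changes the law of $(\mathcal F,s,D')$ by $o(1)$. We make this change. Then $s$ has law $\pi$ given $\mathcal G$.

Condition on $\mathcal F$, on $s^\circ$, and on the new vectors of the last $r$ trees and their links, except the dials. The entries of $A'$ are independent Cauchy variables, and w.h.p.\ their scales are at least $\ell^{-C_2}$. Delete from $\pi$ the atoms of mass above $2^{-\kappa\ell}$. By Proposition~\ref{prop:entropy}, this removes an expected mass $o(1)$. Call the remaining measure $\pi'$.

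For $i=1,2$, let $\nu_i$ list the masses that the image of $\pi'$ under $s\mapsto R^0+A's$ gives to the cubes of side $\varepsilon_i$. Averaging over the shift and the dials,
\[
\EE\|\nu_i\|_2^2=\sum_{s,s'}\pi'(s)\pi'(s')\,\EE\prod_{j=1}^r\Big(1-\frac{|(A'(s-s'))_j|}{\varepsilon_i}\Big)_+ .
\]
The terms with $s=s'$ contribute at most $2^{-\kappa\ell}$. For $s\ne s'$, the density $\psi$ of $A'(s-s')$ is at most $\ell^{rC_2}$, and $\log\psi$ is $\ell^{C_2}$-Lipschitz in each coordinate. So the inner expectation equals $\varepsilon_i^r\psi(0)(1+O(\varepsilon_1\ell^{C_2}))$.

Let $\bar\nu_2$ be obtained by averaging $\nu_2$ within each coarse cube. Then
\[
\EE\|\nu_2-\bar\nu_2\|_2^2=\EE\|\nu_2\|_2^2-(\varepsilon_2/\varepsilon_1)^r\,\EE\|\nu_1\|_2^2
\le2^{-\kappa\ell}+O\big(\varepsilon_2^r\varepsilon_1\ell^{(r+1)C_2}\big).
\]
W.h.p.\ $\|A'\|_\infty\le\ell^{C_2}$, and then both vectors are supported on $O((\ell^{C_2+1}/\varepsilon_2)^r)$ cubes. By the Cauchy--Schwarz inequality and the choice of $\varepsilon_1$, we get $\EE\|\nu_2-\bar\nu_2\|_1=o(1)$. This proves the claim.

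\medskip\noindent
\emph{Step 2: reduction to the tail alone.} Return to the original lossy model. The last $r$ roots are standard Gaussian. Draw $\tilde R$ from the standard Gaussian law conditioned on $B_1$, independently of $\mathcal G$ given $B_1$. W.h.p.\ the Gaussian density is almost constant on $B_1$. By Step 1, we can therefore couple $R$ and $\tilde R$ so that they lie in the same fine cube w.h.p.

Generate a second tail, with data $\tilde W$ and load coordinates $\tilde Y$, from the roots with $\tilde R$ in place of $R$. By (P2), we can couple the two tails so that w.h.p.\ $W=\tilde W$ and $|Y-\tilde Y|=o(|Y|)$. In the second experiment, $\mathcal G$ depends on the tail and its roots only through $B_1$ and the parts $\alpha$ of the roots.

It is thus enough to consider a Gaussian tail with Gaussian roots, and a randomized estimator $\hat Y$ that sees only $W$, $B_1$ and the parts $\alpha$ of the roots. We must bound the probability of $\mathcal S=\{|\hat Y-Y|<|Y|\}$ away from one.

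\medskip\noindent
\emph{Step 3: a symmetry of the tail.} Read each of the $r$ chains backwards, as a chain of attenuators from the terminal to the root. Use as coordinates the terminals, the row $a_*$, the loads, and the data of these attenuators. Let $\mathcal T$ be the involution that applies $t\mapsto-t$ to the terminals, to $a_*$ and to the loads, and that fixes the data of the attenuators.

The map $\mathcal T$ preserves $W$ and the parts $\alpha$ of the roots, and it sends $Y$ to $-Y$. It also preserves Lebesgue measure and the Gaussian density of the reflected vectors. So it multiplies the joint density by the product of $r$ ratios $\rho_{L_2}$ from Proposition~\ref{prop:atten}. By that proposition and (R4), it moves the roots by at most $\varepsilon_1/\ell$ w.h.p. Because the shift is uniform, it preserves $B_1$ w.h.p.

Hence there are a constant $\rho'>0$ and an event $\mathcal B$ of probability at least $1/2$ on which $\mathcal T$ preserves $B_1$ and multiplies the density by at least $\rho'$. No vector is at distance less than $|Y|$ from both $Y$ and $-Y$. So $\mathcal T$ maps $\mathcal S\cap\mathcal B$ into the complement of $\mathcal S$, and
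\[
1-\PP(\mathcal S)\ge\rho'\big(\PP(\mathcal S)-\tfrac12\big).
\]
Thus $\PP(\mathcal S)\le(1+\rho'/2)/(1+\rho')<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Given $Z$, sample $X_0$ by Proposition~\ref{prop:plant} and run the algorithm on its entries. We know $X_0$, so we can test the output. The first test accepts when $\|\hat X-X_0\|_\infty\le1$ and rejects when this error exceeds $2$. The second test accepts when the relative Frobenius error is at most $c$ and rejects when it exceeds $2c$.

For $Z=PQ+\Xi$, Propositions~\ref{prop:entry} and~\ref{prop:frob} bound the acceptance probabilities by $o(1)$ and $1-c+o(1)$. By Condition~\ref{cond:lwe}, the same bounds hold for uniform $Z$. In that case $X_0$ is within $o(1)$ of a Gaussian matrix in total variation.
\end{proof}

\section{Connections with existing work}

\subsection{Random sampling, expanders and incoherence}\label{sec:random}

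Cand\`es and Recht \cite{CR} recover incoherent matrices from random entries by nuclear norm minimization. Keshavan, Montanari and Oh \cite{KMO} do so by a spectral method followed by local optimization. Bhojanapalli and Jain \cite{BJ} replace random sampling by a spectral gap, under a stronger incoherence condition. Kelner, Li, Liu, Sidford and Tian \cite{KLLST} drop incoherence and recover most rows and columns from random entries.

These results assume a favourable graph and weaken the assumptions on the matrix. Theorem~\ref{thm:main} concerns the opposite situation. Under Condition~\ref{cond:lwe}, it shows that the assumption on the graph cannot be weakened to stable identifiability, even for a Gaussian matrix. Our graphs are designed for this purpose, and the theorem says nothing about random graphs.

\subsection{Deterministic and algebraic constructions}\label{sec:algebraic}

Singer and Cucuringu \cite{SC} and Kir\'aly, Theran and Tomioka \cite{KTT} study generic completability through rigidity theory and algebraic matroids. Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV} give combinatorial sufficient conditions for uniqueness, and note that these do not yield a recovery algorithm. The works \cite{CD,Cosse} aim to turn uniqueness into stable recovery by semidefinite programming. Under Condition~\ref{cond:lwe}, Theorem~\ref{thm:main} shows that no polynomial time method achieves this on all stably determined instances once $r\ge2$. A restriction to special families of graphs, as in \cite{Cosse}, is therefore necessary. The linear relations \eqref{eq:coupler} are those of scene analysis \cite{Whiteley}.

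\subsection{Computational lower bounds}

Peeters \cite{Peeters} proved that rank-three completion is NP-hard. Gillis and Glineur \cite{GG} proved that rank-one approximation with missing entries is NP-hard. The closest result to ours is that of Hardt, Meka, Raghavendra and Weitz \cite{HMRW}. Assuming the hardness of approximate colouring, they show that completion stays hard for incoherent matrices, even when a larger rank is allowed. All these reductions choose the values of the entries adversarially. Here the graph depends only on $d$ and $r$, and the values are Gaussian.

Binary choices that combine into a subset sum appear in the worst-case hardness proofs for graph realization of Saxe \cite{Saxe} and of Aspnes et al.\ \cite{Aspnes}. The replacement of a uniform matrix by $PQ+\Xi$ is the lossiness technique of Peikert and Waters \cite{PW} and of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV}. Micciancio and Peikert \cite{MP} use it to prove one-wayness for small inputs. Lattice problems are reduced to other problems on Gaussian data in \cite{BRST,VV}. Step 1 of Proposition~\ref{prop:frob} adapts the collision argument behind the leftover hash lemma \cite{ILL}. What we add is a realization of these ideas by a fixed pattern in fixed rank, with no control over the values of the entries, together with the levers that limit what the Gaussian law reveals.

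\end{document}
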